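# Streaming Group Repartitioning at Nearly Linear Cost per Merge or Split

Claude

*Autonomous unpublished manuscript*

## Abstract

When the group partition of an $\ell_{p,1}$-regularized model changes, one would like to update the model for much less than the price of retraining. We prove that this is possible for $(1+\varepsilon)$-approximate solutions under squared loss and the standard group weights, for every $p\in[1,\infty]$ and every design. Given the pretrained objective value, $O(\log d)$ matrix inversions prepare all partitions of the $d$ features at once. A randomized algorithm then follows any adaptive stream of $T$ partitions in time $O(Td)+\tilde O(Jd^2/\varepsilon^2)$, where $J$ is the number of near-optimal primal–dual pairs that a clairvoyant would need for that stream. Thus one arbitrary partition costs $\tilde O(d^2/\varepsilon^2)$, and an entire online sequence of $d-1$ merges, or of $d-1$ splits, costs $\tilde O(d^2/\varepsilon^3)$. During a stream the model is held implicitly, with each coefficient available in $O(d)$ time, beside an explicit coordinatewise approximation. For $p>1$ and $\varepsilon=0.01$, quadratic time per explicit model is optimal under the online matrix–vector conjecture. The method also solves $(1+\varepsilon)$-approximate regression in every unconditional norm on $\mathbb R^m$ with $\tilde O(m^\omega+m^2/\varepsilon^2)$ operations and $\tilde O(m/\varepsilon^2)$ subgradient calls.

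## 1 Introduction

The group Lasso [Yuan and Lin, 2006] and its $\ell_{p,1}$ relatives take a partition of the features as input. That partition is often provisional. An analyst inspects a fit, merges or splits some groups, and fits again. Building a full hierarchy in this way produces $d$ optimization problems, each chosen after seeing the previous answer.

Li [2026] introduced the problem of moving between such optima without retraining. The method there deforms one penalty into the other and integrates the motion of the minimizer, solving a linear system at each step. It is fast in experiments, but it has no running-time bound, and streaming or online approximate repartitioning is left open. The underlying question is how much work different partitions can provably share.

Three obstacles stand in the way. First, the usual first-order rates depend on the scale or conditioning of the design, and methods that avoid this dependence solve linear systems that change with the partition. Second, models go stale quickly. For $p=2$, a sequence of merges can invalidate the current model $\Omega(\sqrt d)$ times even though a single model is optimal throughout. Third, one gradient evaluation with the Gram matrix costs $d^2$, so a nearly linear update cannot afford even that.

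Our starting point is that the standard weights give $\|w\|_1\le\Omega_{\mathcal G}(w)\le d\|w\|_\infty$ for every partition. In the language of Banach lattices, all these norms have the same Lozanovskii position [Lozanovskii, 1969]. We show that this common position is enough to share nearly all the work.

**Our Contributions.** First, for squared loss, we give an online algorithm that spends $\tilde O(d^2/\varepsilon^2)$ time for each primal–dual pair a clairvoyant would need, after partition-independent preprocessing (Theorem 3.3). A complete hierarchy then costs $\tilde O(d/\varepsilon^3)$ per edit, with the model held implicitly. Second, we show that approximate regression in any unconditional norm costs one least-squares factorization plus nearly quadratic time (Theorem 3.5). Third, we prove a conditional quadratic lower bound for a single explicit transition, and an unconditional lower bound on the number of model changes (Section 3.4).

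The main tool is a mistake-bounded learner confined to an arbitrary affine subspace (Theorem 4.2). Its total time is that of $\tilde O(1/\varepsilon^2)$ projections onto the subspace, although it may have to revise its hypothesis a nearly linear number of times.

**Related Works.** Chin et al. [2013] solve grouped least squares with $G$ groups to constant accuracy using $\tilde O(G^{1/3})$ reweighted linear systems. Fast dynamic algorithms exist for least squares under row insertions [Jiang et al., 2023], for positive linear programs [Bhattacharya et al., 2023], and for flows under edge insertions [van den Brand et al., 2024]. They use a quadratic objective, nonnegativity and graph structure, respectively. We know of no earlier nearly linear update bound for changing partitions.

For a norm given by an oracle, cutting planes take $\tilde O(m^3)$ operations and reach high accuracy [Jiang et al., 2020]. For $\ell_\infty$ regression, Adil et al. [2024] obtain the exponent $2+1/22.5$ at low accuracy when $\omega=2$, and ask for the bound of Theorem 3.5. That case is not the difficult one here. Its solutions have small Euclidean norm, so the relaxation method [Motzkin and Schoenberg, 1954] can be run on the columns of a projector. In our setting the primal and dual solutions can both be spiky.

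The learner descends from Winnow [Littlestone, 1988] and uses the hyperbolic mirror map of Ghai et al. [2020]. Our entry sampler and inner game solver adapt Clarkson et al. [2012] and Carmon et al. [2020]. Dyadic refresh schedules appear in robust interior point methods [Lee and Vempala, 2021]. Averaging with an earlier iterate goes back to Mann [1953]; see also Zhang et al. [2019]. The new step is to average at every dyadic scale, which makes the learner's progress pay for keeping track of its distance from the subspace.

## 2 Preliminaries

**Notation.** Let $1/p+1/p^*=1$. Scalar functions act coordinatewise. For $a>0$, put $\|h\|_a^2=\sum_j a_jh_j^2$; its dual norm is $\|\cdot\|_{1/a}$. A norm $N$ is *unconditional* if $N(x)=N(|x|)$, and $N^*$ denotes its dual.

We count real arithmetic operations, including elementary functions and random draws. Square matrices of order $m$ can be multiplied in time $\tilde O(m^\omega)$. Failure probabilities are denoted by $\rho$. The notation $\tilde O$ hides polylogarithmic factors in the dimension, the stream length, the inverse accuracy and $1/\rho$. The letter $C$ denotes absolute constants.

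**Setup.** Fix $X\in\mathbb R^{n\times d}$ with $d\ge2$, a response $y\ne0$, $\lambda>0$ and $p\in[1,\infty]$. Partitions cover all $d$ features; a fixed set of unpenalized columns can be projected out beforehand. We write $\mathcal G\preceq\mathcal G'$ if $\mathcal G$ refines $\mathcal G'$.

### 2.1 Learning Objective & Streaming Setting

We use the objective of Li [2026] with squared loss:
$$
F_{\mathcal G}(w)=\tfrac12\|Xw-y\|_2^2+\lambda\Omega_{\mathcal G}(w),\qquad 
\Omega_{\mathcal G}(w)=\sum_{b\in\mathcal G}|b|^{1/p^*}\|w_b\|_p .
$$
Its minimum satisfies the standard duality relation
$$
\mathrm{OPT}_{\mathcal G}=\max\{L(\theta):\Omega_{\mathcal G}^*(X^\top\theta)\le\lambda\},\qquad L(\theta)=\langle y,\theta\rangle-\tfrac12\|\theta\|_2^2 .
$$
Replacing $[X\ y]$ by a square matrix with the same Gram matrix changes no objective and takes time $\tilde O((n+d)d^{\omega-1})$. We do this once, and from now on $n=d+1$.

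Partitions $\mathcal G_1,\dots,\mathcal G_T$ arrive one at a time. The stream is *adaptive*: each partition may depend on everything the algorithm has done so far. We abbreviate $F_{\mathcal G_t}$ and $\mathrm{OPT}_{\mathcal G_t}$ to $F_t$ and $\mathrm{OPT}_t$.

**Assumption 2.1 (Pretrained Value).** *We know a number $\varphi_0$ within a factor $2$ of $\mathrm{OPT}_{\mathcal G_0}$ for some partition $\mathcal G_0$.*

**Lemma 2.2 (Common Position).** *If $\mathcal G\preceq\mathcal G'$, then $\Omega_{\mathcal G}\le\Omega_{\mathcal G'}$. Every partition satisfies $\|w\|_1\le\Omega_{\mathcal G}(w)\le d\|w\|_\infty$. Any two optimal values are within a factor $d$.*

## 3 Theory

### 3.1 Phases of a Stream

We measure a stream by the work it would require of someone who knew it in advance.

**Definition 3.1 (Phase Number).** *A pair $(w,\theta)$ is a $\beta$-certificate for $\mathcal G$ if $\Omega^*_{\mathcal G}(X^\top\theta)\le\lambda$ and $F_{\mathcal G}(w)\le(1+\beta)L(\theta)$. A phase is an interval of the stream whose partitions have a common $\beta$-certificate. The phase number $J_\beta$ is the least number of phases into which the stream can be cut.*

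Duality gives $J_\beta\le T$. Call an interval a *monotone run* if its partitions only become coarser or only become finer.

**Proposition 3.2 (Few Phases).** *If $\mathcal G^-\preceq\mathcal G^+$ and $\mathrm{OPT}_{\mathcal G^+}\le(1+\beta)\mathrm{OPT}_{\mathcal G^-}$, then all partitions between them have a common $\beta$-certificate. For $0<\beta\le1$, a stream made of $R$ monotone runs has $J_\beta=O(R\beta^{-1}\log d)$.*

In a run of merges, the model in this certificate comes from the end of the phase. An online algorithm does not have it.

### 3.2 Online Repartitioning

**Theorem 3.3 (Main Result).** *Let $0<\varepsilon\le1$ and suppose Assumption 2.1 holds. After $\tilde O(d^\omega)$ preprocessing that does not depend on the stream, a randomized algorithm has the following guarantees on any adaptive stream, with probability at least $1-\rho$.*

1. *After each $\mathcal G_t$, it reports a number $\hat\varphi_t$ and holds a representation of a model $w_t$ with*
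$$F_t(w_t)\le\hat\varphi_t\le(1+\varepsilon)\mathrm{OPT}_t .$$
2. *Any coefficient of $w_t$ can be computed in $O(d)$ time. The algorithm also stores an explicit vector $\hat w_t$ with $\|\hat w_t-w_t\|_\infty\le\varepsilon\,\mathrm{OPT}_t/(\lambda d)$.*
3. *The total time for the stream is*
$$O(Td)+\tilde O\big(J_{\varepsilon/20}\,d^2/\varepsilon^2\big).$$

No condition number, sparsity level or group size enters the bound, and the algorithm does not know the phases. By Lemma 2.2, the explicit vector satisfies $\lambda\Omega_{\mathcal G_t}(\hat w_t-w_t)\le\varepsilon\,\mathrm{OPT}_t$. Taking $T=1$, or applying Proposition 3.2, gives the following.

**Corollary 3.4.** *In the setting of Theorem 3.3, an explicit $(1+\varepsilon)$-optimal model for any one partition can be computed in time $\tilde O(d^2/\varepsilon^2)$. A stream of $R$ monotone runs can be followed in time $O(Td)+\tilde O(Rd^2/\varepsilon^3)$. In particular, $d-1$ successive merges, or $d-1$ successive splits, cost $\tilde O(d/\varepsilon^3)$ each on average.*

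At fixed accuracy, a whole hierarchy therefore costs as much as polylogarithmically many products with the Gram matrix.

### 3.3 Beyond Disjoint Groups

**Theorem 3.5 (Unconditional Norms).** *Let $N$ be an unconditional norm on $\mathbb R^m$, given by an oracle for values and subgradients. Let $\mathcal A$ be an affine subspace, given by independent equations or by a point and a basis. For $0<\varepsilon\le1$, with probability at least $1-\rho$, one can find $x\in\mathcal A$ with $N(x)\le(1+\varepsilon)\min_{\mathcal A}N$, using $\tilde O(m^\omega+m^2/\varepsilon^2)$ operations and $\tilde O(m/\varepsilon^2)$ oracle calls.*

For example, take $\mathcal A=\{(w,r):Xw+r=y\}$ with the original data, and $N(w,r)=\|r\|_1+\Omega(w)$. This covers absolute-deviation regression with an overlapping or hierarchical group norm $\Omega$.

### 3.4 Lower Bounds

The online matrix–vector (OMv) conjecture says that, for every $c>0$, no algorithm with error probability at most $1/3$ multiplies a Boolean $k\times k$ matrix by $k$ online vectors in total time $O(k^{3-c})$. Allowing polynomial preprocessing of the matrix gives an equivalent conjecture [Henzinger et al., 2015].

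**Theorem 3.6 (Quadratic Time Is Necessary).** *Fix $p\in(1,\infty]$ and $c>0$. Under the OMv conjecture, no algorithm with polynomial preprocessing of $(X,y,\lambda)$ returns an explicit $1.01$-optimal model for each adaptively chosen partition in time $O(d^{2-c})$, with error probability at most $d^{-2}$ per partition.*

Such an algorithm may keep all earlier solutions, so the bound covers warm starts and continuation methods. The next result shows that retraining whenever the model goes stale cannot replace Theorem 3.3.

**Proposition 3.7 (Models Must Change Often).** *Fix $p\in(1,\infty]$. For arbitrarily large $d$, there are an instance and an adaptive stream of merges with $J_0=1$ on which every algorithm that maintains a $2$-optimal model changes it $\Omega(d^{1/p^*})$ times.*

## 4 Algorithmic Solution

Let $Q$ be an orthogonal projector on $\mathbb R^m$, stored as a matrix, and let $c$ lie in its range. Put
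$$\mathcal A=\{x:Qx=c\},\qquad q(x)=Qx-c,\qquad \Pi x=x-q(x).$$
Thus $\Pi$ is the projection onto $\mathcal A$.

**Definition 4.1 (Cut Game).** *A learner publishes a point $\bar x$. An adversary may answer with a cut, a vector $g$ with $\sum_j(1+|\bar x_j|)|g_j|\le1$. The learner then publishes a new point or gives up. Given $\delta>0$, a vector $u$ is consistent if $u\in\mathcal A$, $\|u\|_1\le m$, and $\langle g,\bar x-u\rangle\ge4\delta$ for every pair $(\bar x,g)$ so far.*

**Theorem 4.2 (Learning on a Subspace).** *For $0<\delta\le1/2$, Algorithm 1 publishes $\tilde O(m/\delta^2)$ points and runs in total time $\tilde O(m^2/\delta^2)$. Against any adaptive adversary, with probability at least $1-\rho$, every published point satisfies $\|q(\bar x)\|_\infty\le5\delta$, and the algorithm gives up only if no consistent vector exists.*

The algorithm never multiplies by $Q$. It uses a one-entry unbiased estimate $\mathrm{Samp}(z)$ of $Qz$. It also uses a routine $\mathrm{Est}(z,\tau)$ that approximates $Qz$ to $\ell_\infty$ error $\tau$ in time $\tilde O(m+\|z\|_1^2/\tau^2)$. Both are defined in Appendix A. The following test either moves the current point close to $\mathcal A$ or finds a direction of progress.

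**Lemma 4.3 (Local Test).** *Let $a\ge1$ coordinatewise, $\|a\|_1\le B$ and $s\in\mathbb R^m$. Given the sampling tables for $Q$, in time $\tilde O(B)$ and with probability at least $1-\rho$, one can find one of the following:*

*(a) a vector $\Delta$ with $\|\Delta\|_{1/a}\le1$ and $\|s+Q\Delta\|_\infty\le4$;*

*(b) a vector $v$ with $\|v\|_1\le1$, $\|Qv\|_a\le4$ and $\langle v,s\rangle\ge3$.*

*In case (b), the bound $\|v\|_1\le1$ holds with certainty.*

Set $B=2m(2+\operatorname{arsinh}2m)$ and let $K$ be the least integer with $2^K>25B/\delta^2$. Put
$$\gamma=\frac1{2K+2},\qquad \eta=\frac{\delta}{25},\qquad \Lambda=\log\frac{2^Km}{\rho},\qquad M_0=\big\lceil CB\Lambda(KB/m)^2\big\rceil=\tilde O(m).$$

> **Algorithm 1: Subspace Learner.** Set $W=0$ and call $\mathrm{Run}(K,0,-c)$.
>
> $\mathrm{Run}(k,\xi,\hat q)$, with $x=\sinh\xi$:
>
> 1. If $k=0$, play one *round*. Apply Lemma 4.3 to $a=\cosh\xi$ and $s=\hat q/\delta$. In case (a), publish $x+\delta\Delta$, wait for a cut $g$, and set $h=g$. In case (b), let $h$ be the mean of $M_0$ fresh draws of $\mathrm{Samp}(v)$. Set $\xi''=\xi-\eta h$.
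> 2. If $k\ge1$, set $\xi_1=\mathrm{Run}(k-1,\xi,\hat q)$, then $\hat q_1=\hat q+\mathrm{Est}(\sinh\xi_1-x,\delta/K)$, then $\xi''=\mathrm{Run}(k-1,\xi_1,\hat q_1)$.
> 3. Set $\xi'=\gamma\xi+(1-\gamma)\xi''$ and add $\|\sinh\xi'-x\|_1^2$ to $W$.
> 4. Give up if $\|\cosh\xi'\|_1>B$, or $W>2B^2/\gamma$, or $k=K$. Otherwise return $\xi'$.

Step 3 is the key. Refreshing $\hat q$ costs time proportional to the squared displacement. Over $2^k$ rounds this could be $4^k$ times the cost for one round, while the guaranteed progress is only $2^k$ times as large. Pulling back toward the starting point sacrifices a fraction $\gamma$ of that progress and gains an amount proportional to the squared displacement.

Call a norm *balanced* if it is unconditional and $\|x\|_1/m\le N(x)\le3\|x\|_\infty$.

**Corollary 4.4 (Norm Tracker).** *Let $N_1,\dots,N_T$ be an adaptive stream of balanced norms and let $0<\beta\le1$. There is an algorithm using $T+\tilde O(m/\beta^2)$ oracle calls and $\tilde O(m^2/\beta^2)$ further time that behaves as follows with probability at least $1-\rho$. After each $N_t$, it either gives up or holds a point $\bar x$ with*
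$$N_t(\Pi\bar x)\le1+\beta,\qquad\|\bar x-\Pi\bar x\|_\infty\le\beta/6 .$$
*It gives up only if no $u\in\mathcal A$ satisfies $N_s(u)\le1$ for all $s\le t$.*

Appendix A.3 turns the sublevel set of the objective at a threshold $\varphi$ into a balanced norm $N_{\mathcal G,\varphi}$, with a subspace $\mathcal A$ that does not depend on $\mathcal G$. Its rescaled dual $N^\circ_{\mathcal G,\varphi}$ is also balanced and has its own subspace $\mathcal A^\circ$. The same tracker therefore maintains both a model and a lower bound.

> **Algorithm 2: Streaming Repartitioning.** Let $\beta=\varepsilon/20$. Start an *epoch* at $t=1$.
>
> 1. At the start of an epoch, find $\varphi$ with $\varphi<\mathrm{OPT}_t\le(1+\beta)^3\varphi$ by bisection (Appendix F). Set $\varphi_+=(1+\beta)^4\varphi$ and $\varphi_-=\varphi/(1+\beta)$.
> 2. Start two trackers. For the current partition and each later one, feed $N_{\mathcal G_t,\varphi_+}$ to the first and $N^\circ_{\mathcal G_t,\varphi_-}$ to the second.
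> 3. If either gives up, start a new epoch at the current $t$. Otherwise report $\hat\varphi_t=(1+\beta)^6\varphi$. The first tracker's point $\bar x$ gives $\hat w_t$, and $\Pi\bar x$ gives $w_t$.

## References

D. Adil, S. Jiang, and R. Kyng. Acceleration meets inverse maintenance: Faster $\ell_\infty$-regression. arXiv:2409.20030, 2024.

S. Bhattacharya, P. Kiss, and T. Saranurak. Dynamic algorithms for packing-covering LPs via multiplicative weight updates. *SODA*, 2023.

J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. Incremental approximate maximum flow on undirected graphs in subpolynomial update time. *SODA*, 2024.

Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Coordinate methods for matrix games. *FOCS*, 2020.

H. H. Chin, A. Mądry, G. L. Miller, and R. Peng. Runtime guarantees for regression problems. *ITCS*, 2013.

K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 59(5), 2012.

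D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.

U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.

M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*, 2015.

H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC*, 2020.

S. Jiang, B. Peng, and O. Weinstein. The complexity of dynamic least-squares regression. *FOCS*, 2023.

L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21(2), 1996.

Y. T. Lee and S. S. Vempala. Tutorial on the robust interior point method. arXiv preprint, 2021.

D. Li. Efficient fine-tuning for structured sparsity under group repartitioning. *NeurIPS*, 2026.

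N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2, 1988.

G. Ya. Lozanovskii. On some Banach lattices. *Siberian Mathematical Journal*, 10, 1969.

W. R. Mann. Mean value methods in iteration. *Proceedings of the AMS*, 4, 1953.

T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954.

Yu. Nesterov. Rounding of convex sets and efficient gradient methods for linear programming problems. *Optimization Methods and Software*, 23(1), 2008.

S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 4(2), 2012.

M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *JRSS B*, 68(1), 2006.

M. R. Zhang, J. Lucas, G. Hinton, and J. Ba. Lookahead optimizer: $k$ steps forward, 1 step back. *NeurIPS*, 2019.

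# Appendix

Appendix A defines the samplers and threshold norms, and Appendix B lists limitations. Appendices C–G prove the upper bounds. Appendices H and I prove the lower bounds.

## A Formal Definitions

### A.1 Concentration

We use the inequality of Freedman [1975]. If a martingale $S_k$ starts at zero, has increments bounded by $R$, and has total conditional variance at most $V$, then
$$\Pr\big(\max_k|S_k|\ge t\big)\le2\exp\big(-t^2/(2V+2Rt/3)\big).$$

### A.2 Samplers

For $z\ne0$, draw $j$ with probability $\pi_j=z_j^2/(2\|z\|_2^2)+1/(2m)$ and return $\mathrm{Col}(z)=z_je_j/\pi_j$. This vector has mean $z$. Each coordinate has second moment at most $2\|z\|_2^2$ and, by the AM–GM inequality, absolute value at most $\sqrt m\|z\|_2$.

To draw $\mathrm{Samp}(z)$, choose $i$ with probability $|z_i|/\|z\|_1$ and return $\|z\|_1\operatorname{sign}(z_i)\,\mathrm{Col}(Qe_i)$. Both samplers return $0$ on input $0$. Since $\|Qe_i\|_2\le1$, the vector $Y=\mathrm{Samp}(z)$ has at most one nonzero entry and satisfies
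$$\mathbb EY=Qz,\qquad\mathbb EY_j^2\le2\|z\|_1^2,\qquad\|Y\|_\infty\le\sqrt m\,\|z\|_1.\tag{1}$$
Cumulative probability tables for the columns of $Q$ take $O(m^2)$ time to build. With a binary tree over $|z|$, a draw then takes $O(\log m)$ time.

The routine $\mathrm{Est}(z,\tau)$ averages $C(m+\|z\|_1^2/\tau^2)\log(2m/\rho)$ draws. By (1), Freedman's inequality and a union bound over coordinates, its $\ell_\infty$ error is at most $\tau$ with probability at least $1-\rho$.

### A.3 Threshold Norms

Given $\varphi>0$, let $\sigma$ be the power of two in $[\varphi,2\varphi)$. Put $m=d+n$. Identify $x=(x',x'')\in\mathbb R^d\times\mathbb R^n$ with
$$w=\frac{\sigma}{\lambda d}\,x',\qquad r=\sqrt{2\sigma/n}\;x''.$$
Define $\mathcal A=\{x:Xw+r=y\}$ and
$$E_{\mathcal G}(x)=\lambda\Omega_{\mathcal G}(w)+\tfrac12\|r\|_2^2=\sigma\Big(\frac{\Omega_{\mathcal G}(x')}{d}+\frac{\|x''\|_2^2}{n}\Big).$$
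On $\mathcal A$ we have $E_{\mathcal G}(x)=F_{\mathcal G}(w)$. Let $N_{\mathcal G,\varphi}$ be the norm with unit ball $\{E_{\mathcal G}\le\varphi\}$, and put
$$N^\circ_{\mathcal G,\varphi}=\frac3m\,N^*_{\mathcal G,\varphi},\qquad\mathcal A^\circ=\{z:\langle z,x\rangle=m/3\text{ for all }x\in\mathcal A\}.$$

The pair $(Q,c)$ describing $\mathcal A$ depends only on $\sigma$ and the data. It takes one matrix inversion and a few matrix products to compute. Since $y\neq0$, we have $c\ne0$. The pair describing $\mathcal A^\circ$ is
$$Q^\circ=I-Q+cc^\top/\|c\|_2^2,\qquad c^\circ=mc/(3\|c\|_2^2).$$

## B Limitations

Theorem 3.3 concerns squared loss and a fixed set of penalized features. Its accuracy is measured in objective value. The models need not be exactly sparse, and we do not claim to identify the optimal support. Reading a whole model $w_t$, as opposed to $\hat w_t$, takes $O(d^2)$ time. Theorem 3.6 applies to explicit models only.

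If the original design has far fewer rows than columns, $d^2$ exceeds its size. We work in exact real arithmetic, have not optimized logarithmic factors, and report no experiments.

**Future work.** It remains open whether the same update time is possible with $w_t$ written out after every edit, or for logistic loss.

## C Proofs of Lemma 2.2 and Proposition 3.2

*Proof of Lemma 2.2.* If $b$ is the disjoint union of blocks $b_i$, Hölder's inequality gives
$$\sum_i|b_i|^{1/p^*}\|w_{b_i}\|_p\le|b|^{1/p^*}\|w_b\|_p.$$
This proves monotonicity. The finest partition gives $\|w\|_1$, and the coarsest gives $d^{1/p^*}\|w\|_p\le d\|w\|_\infty$. Hence $F_{\mathcal G}\le dF_{\mathcal G'}$ for any two partitions. ∎

*Proof of Proposition 3.2.* Let $w$ be optimal for $\mathcal G^+$ and let $\theta$ be dual optimal for $\mathcal G^-$. For $\mathcal G^-\preceq\mathcal G\preceq\mathcal G^+$, Lemma 2.2 gives
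$$\Omega^*_{\mathcal G}(X^\top\theta)\le\Omega^*_{\mathcal G^-}(X^\top\theta)\le\lambda,\qquad F_{\mathcal G}(w)\le\mathrm{OPT}_{\mathcal G^+}\le(1+\beta)L(\theta).$$
Along a monotone run, the optimal value is monotone and changes by a factor of at most $d$. Cut the run into $O(\beta^{-1}\log d)$ intervals on which it changes by a factor of at most $1+\beta$. Each interval is a phase. ∎

## D Proof of Lemma 4.3

*Proof.* Note that $m\le B$. If $\|s\|_2\ge3\sqrt B$, return $v=s/(\sqrt B\|s\|_2)$. Then $\|v\|_1\le1$, $\|Qv\|_a\le\sqrt B\|v\|_2=1$ and $\langle v,s\rangle\ge3$. From now on assume $\|s\|_2<3\sqrt B$.

**Reduction to a game.** Consider the payoff $\langle v,s+Q\Delta\rangle$ on $\|\Delta\|_{1/a}\le1$ and $\|v\|_1\le1$. The duality gap of a pair is
$$\mathrm{gap}(\Delta,v)=\|s+Q\Delta\|_\infty-\langle v,s\rangle+\|Qv\|_a\ge0.$$
It suffices to find a pair with gap at most $1$. If $\langle v,s\rangle\le3$, then $\Delta$ satisfies (a). Otherwise $\|Qv\|_a\le1+\langle v,s\rangle$, so $3v/\langle v,s\rangle$ satisfies (b).

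**The iteration.** Start from $\Delta_1=0$ and $S_1=0$. For $t=1,\dots,M$, put
$$v_t=\frac{\sinh(\eta_2S_t)}{\|\cosh(\eta_2S_t)\|_1},\qquad g_t=\mathrm{Samp}(v_t),\qquad f_t=\mathrm{Col}(s)+\mathrm{Samp}(\Delta_t).$$
Set $S_{t+1}=S_t+f_t$. Let $\Delta_{t+1}$ be the radial projection of $\Delta_t-\eta_1(a_jg_{t,j})_j$ onto the unit ball of $\|\cdot\|_{1/a}$.

Cauchy–Schwarz gives $\|\Delta_t\|_1\le\sqrt B$. Hence, conditionally on the past,
$$\mathbb E\|g_t\|_a^2\le2B,\qquad\mathbb Ef_{t,j}^2\le40B,\qquad\|f_t\|_\infty\le4B.\tag{2}$$

The two updates are projected gradient descent and exponential weights on the $2m$ vectors $\pm e_j$. When $4B\eta_2\le1$, their standard regret bounds [Shalev-Shwartz, 2012] hold for all feasible $\Delta$ and $v$:
$$\sum_t\langle g_t,\Delta_t-\Delta\rangle\le\frac1{2\eta_1}+\frac{\eta_1}2\sum_t\|g_t\|_a^2,$$
$$\sum_t\langle f_t,v-v_t\rangle\le\frac{\log2m}{\eta_2}+\eta_2\sum_{t,j}\mu_{t,j}f_{t,j}^2 .$$
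Here $\mu_t$ is the probability vector proportional to $\cosh(\eta_2S_t)$. Take $M\ge16B\log2m$, $\eta_1=(BM)^{-1/2}$ and $\eta_2=(\log(2m)/(BM))^{1/2}$. By (2), both right sides have expectation at most $C\sqrt{BM\log2m}$.

**The expected gap.** For the averages $\bar\Delta$ and $\bar v$,
$$M\,\mathrm{gap}(\bar\Delta,\bar v)=\max_{\Delta,v}\sum_t\big[\langle s+Q\Delta_t,v-v_t\rangle+\langle Qv_t,\Delta_t-\Delta\rangle\big].$$
Replace $s+Q\Delta_t$ by $f_t$ and $Qv_t$ by $g_t$. The errors paired with $v_t$ and $\Delta_t$ have mean zero. The errors paired with $v$ and $\Delta$ total at most
$$\Big\|\sum_t(s+Q\Delta_t-f_t)\Big\|_\infty+\Big\|\sum_t(Qv_t-g_t)\Big\|_a .$$
By (2) and Freedman's inequality, the first term has expectation at most $C\sqrt{BM\log2m}$. By orthogonality of martingale increments, the second has expectation at most $\sqrt{2BM}$. So some $M=O(B\log 2m)$ gives expected gap at most $1/8$.

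**Amplification.** Among $O(\log(2/\rho))$ independent repetitions, one has gap at most $1/4$ with probability at least $1-\rho/2$. Estimate every gap to within $1/4$ using $\mathrm{Est}(\bar\Delta,1/8)$ and $\mathrm{Est}(\bar v,1/(8\sqrt B))$, with total failure probability $\rho/2$. Each estimate costs $\tilde O(B)$. The pair with the smallest estimate has gap at most $3/4$.

**Implementation.** Each of $\Delta_t$ and $v_t$ has the form $\alpha_tz_t$, where $\alpha_t$ is a scalar and $z_t$ changes in at most two coordinates per step. Binary trees maintain the normalizing sums and the sampling distributions in $O(\log m)$ time per step. With $z_0=0$, the identity
$$\sum_t\alpha_tz_t=\sum_t\Big(\sum_{i\ge t}\alpha_i\Big)(z_t-z_{t-1})$$
gives the averages in time $O(M+m)$. ∎

## E Proof of Theorem 4.2

*Proof.* **Running time.** There are at most $2^K\le50B/\delta^2$ rounds and fewer than $2^{K+1}$ calls. Apart from $\mathrm{Est}$, each call does $\tilde O(m)$ work of its own. Every vector passed to $\mathrm{Est}$ in step 2 is the displacement of a distinct call that passed the test in step 4. These estimates therefore cost
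$$\tilde O\Big(2^Km+\frac{K^2}{\delta^2}\cdot\frac{2B^2}{\gamma}\Big)=\tilde O(m^2/\delta^2)$$
in total.

**Published points.** Every subroutine uses fresh randomness. By a union bound, with probability at least $1-\rho/2$, all local tests and all calls to $\mathrm{Est}$ succeed, and $\|h-Qv\|_\infty\le B^{-1/2}$ in every round of type (b). We work on this event, except in the martingale estimate below.

By induction down the recursion, a call at height $k$ receives $\hat q$ with
$$\|\hat q-q(x)\|_\infty\le(K-k)\delta/K.$$
A published point $\bar x=x+\delta\Delta$ therefore has $\|q(\bar x)\|_\infty\le\delta+4\delta$.

**The potential.** Fix the moment at which some call finishes step 3, and suppose $u$ is consistent at that moment. We must show that step 4 does not give up. Define
$$\Phi(\xi)=\|\cosh\xi\|_1-\langle u,\xi\rangle .$$
Then $\Phi(0)=m$. Minimizing over $\xi_j$ shows that $\frac12\cosh\xi_j-u_j\xi_j\ge-|u_j|\operatorname{arsinh}(2|u_j|)$. Hence
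$$\Phi(\xi)\ge\tfrac12\|\cosh\xi\|_1-m\operatorname{arsinh}2m.\tag{3}$$

**One round.** Put $\zeta=0$ in case (a) and $\zeta=h-Qv$ in case (b). We claim that
$$\|h\|_a\le5,\qquad\langle h-\zeta,x-u\rangle\ge2\delta.\tag{4}$$

In case (a), $|\Delta_j|\le\sqrt{a_j}\le a_j$. So $a_j\le1+|x_j|\le1+|\bar x_j|+\delta a_j$, and thus $a_j\le2(1+|\bar x_j|)$. This gives $\|g\|_a\le\sum_ja_j|g_j|\le2$, and
$$\langle g,x-u\rangle\ge4\delta-\delta\|g\|_a\|\Delta\|_{1/a}\ge2\delta.$$
In case (b), $\|\zeta\|_a\le1$, so $\|h\|_a\le5$. Since $Qu=c$,
$$\langle Qv,x-u\rangle=\langle v,q(x)\rangle\ge3\delta-\delta.$$
This proves (4).

For $|t|\le1$ we have $\cosh(\xi_j-t)\le\cosh\xi_j-t\sinh\xi_j+t^2\cosh\xi_j$. Also $\|\eta h\|_\infty\le\eta\|h\|_a\le1$. Hence (4) yields
$$\Phi(\xi)-\Phi(\xi-\eta h)\ge\frac{\delta^2}{25}+\nu,\qquad\nu=\eta\langle\zeta,x-u\rangle.\tag{5}$$

**The noise, uniformly in $u$.** Index the rounds by $\ell$. Let $z_\ell$ be determined before round $\ell$, with $\|z_\ell\|_2\le1$. A draw $Y=\mathrm{Samp}(v)$ has at most one nonzero entry, so (1) gives $\mathbb E\langle Y,z_\ell\rangle^2\le2$ and $|\langle Y,z_\ell\rangle|\le\sqrt m$.

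Revealed draw by draw, $\sum_\ell\langle\zeta_\ell,z_\ell\rangle$ is a martingale. Its increments are at most $2\sqrt m/M_0$ and its total conditional variance is at most $2^{K+1}/M_0$. Apply Freedman's inequality to the $m$ choices $z_\ell=e_j$ and to $z_\ell=x_\ell/B$. The last choice is allowed because the input of every round is zero or has passed step 4.

With probability at least $1-\rho/2$, all partial sums for all these choices, multiplied by $\eta$, have absolute value at most
$$C\big(\sqrt{B\Lambda/M_0}+\sqrt m\,\Lambda/M_0\big)\le\frac{\gamma m}{B+m},$$
provided the constant in $M_0$ is large enough. Consequently,
$$\Big|\sum_{\ell\le i}\nu_\ell\Big|\le\gamma m\qquad\text{for all }i\text{ and all }u\text{ with }\|u\|_1\le m.\tag{6}$$
This event does not depend on $u$, so $u$ may be chosen in hindsight.

**The gain from averaging.** For a call $I$ with input $\xi$ and output $\xi'$, write $x=\sinh\xi$ and $x'=\sinh\xi'$. Define
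$$V_I=\|\cosh\xi\|_1-\|\cosh\xi'\|_1-\langle x',\xi-\xi'\rangle\ge0.$$
Expand $\Phi(\xi)$ exactly around $\xi'$, and bound $\Phi(\xi'')$ below by the tangent at $\xi'$. The linear terms cancel, leaving
$$\gamma\Phi(\xi)+(1-\gamma)\Phi(\xi'')\ge\Phi(\xi')+\gamma V_I.$$
Equivalently,
$$\Phi(\xi)-\Phi(\xi')\ge(1-\gamma)\big(\Phi(\xi)-\Phi(\xi'')\big)+\gamma V_I.\tag{7}$$

Let $\psi$ be the convex conjugate of $\xi\mapsto\|\cosh\xi\|_1$. Then $V_I=\psi(x')-\psi(x)-\langle\nabla\psi(x),x'-x\rangle$, and $\nabla^2\psi(x)$ is diagonal with entries $(1+x_j^2)^{-1/2}$. Suppose $\|\cosh\xi\|_1$ and $\|\cosh\xi'\|_1$ are at most $B$. By convexity, $\sum_j\sqrt{1+z_j^2}\le B$ for every $z$ on the segment from $x$ to $x'$. Taylor's formula and Cauchy–Schwarz then give
$$\|x'-x\|_1^2\le2BV_I.\tag{8}$$

**Summing over the recursion.** Call $I$ *completed* once it has executed step 3. Unroll (7) inside a completed call of height $k$ and use (5). All its rounds receive the same weight $(1-\gamma)^{k+1}\in[\frac12,1]$. Each subcall $I'$, including $I$ itself, contributes at least $\gamma V_{I'}/2$. The rounds form an interval, so by (6) their total noise is at least $-2\gamma m$. Thus $I$ decreases $\Phi$ by at least
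$$\frac{2^k\delta^2}{50}+\frac\gamma2\sum_{I'\subseteq I}V_{I'}-2\gamma m.$$

At the moment under consideration, the maximal completed calls are the current call and the completed left siblings along its path to the root. There are at most $K+1$ of them. They form a chain from $0$ to the current output $\xi'$, and they contain all completed calls. Let $i$ be the number of completed rounds. Summing along the chain and using (3), we obtain
$$\frac12\|\cosh\xi'\|_1+\frac{i\delta^2}{50}+\frac\gamma2\sum_{I\text{ completed}}V_I\le2m+m\operatorname{arsinh}2m=\frac B2.\tag{9}$$

The three terms rule out the three reasons to give up. The first gives $\|\cosh\xi'\|_1\le B$. The second gives $i\le25B/\delta^2<2^K$, so the current call is not the root. Finally, (8) now applies to every completed call, and the third term gives $W\le2B^2/\gamma$. ∎

## F Proofs of Corollary 4.4 and Theorem 3.3

*Proof of Corollary 4.4.* Run Algorithm 1 with $\delta=\beta/36$. Whenever the published point has $\alpha:=N_t(\bar x)>1+\beta/2$, take a subgradient $g_0$ of $N_t$ at $\bar x$.

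Since $N_t$ is unconditional, $\sum_j|g_{0,j}||\bar x_j|\le\alpha$. Since $N_t\le3\|\cdot\|_\infty$, we have $\|g_0\|_1\le3$. So $g=g_0/(3+\alpha)$ is a cut. If $u\in\mathcal A$ and $N_t(u)\le1$, then $\|u\|_1\le m$ and
$$\langle g,\bar x-u\rangle\ge\frac{\alpha-1}{3+\alpha}\ge\frac\beta9=4\delta.$$
Thus any $u\in\mathcal A$ in all the unit balls so far is consistent.

When no cut is due, $\|\bar x-\Pi\bar x\|_\infty\le5\delta\le\beta/6$. Hence $N_t(\Pi\bar x)\le1+\beta/2+3\beta/6$. Each oracle call follows either a new norm or a new publication. ∎

*Proof of Theorem 3.3.* **The norms are balanced.** Both norms of Appendix A.3 are unconditional. If $E_{\mathcal G}(x)\le\varphi\le\sigma$, then Lemma 2.2 gives $\|x'\|_1\le d$, and Cauchy–Schwarz gives $\|x''\|_1\le n$. If $\|x\|_\infty\le1/3$, then $E_{\mathcal G}(x)\le4\sigma/9<\varphi$. So $N_{\mathcal G,\varphi}$ is balanced.

Dualizing gives $\|z\|_1/3\le N^*_{\mathcal G,\varphi}(z)\le m\|z\|_\infty$. So $N^\circ_{\mathcal G,\varphi}$ is balanced too.

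**The oracles take $O(d)$ time.** The value $N_{\mathcal G,\varphi}(x)$ is the larger root $\alpha$ of
$$\varphi\alpha^2=\lambda\Omega_{\mathcal G}(w)\alpha+\tfrac12\|r\|_2^2.$$
The dual norm of the functional $x\mapsto\langle z,w\rangle+\langle\theta,r\rangle$ is
$$\max_{0\le t\le\sqrt{2\varphi}}\ \frac{\varphi-t^2/2}{\lambda}\,\Omega^*_{\mathcal G}(z)+t\|\theta\|_2,\qquad\Omega^*_{\mathcal G}(z)=\max_{b\in\mathcal G}|b|^{-1/p^*}\|z_b\|_{p^*}.$$
Values and subgradients follow from these formulas in linear time.

**What the trackers certify.** For $t\ge1$ we have $E_{\mathcal G}(tx)\le t^2E_{\mathcal G}(x)$. Therefore
$$x\in\mathcal A,\quad N_{\mathcal G,\varphi}(x)\le1+\beta\quad\Longrightarrow\quad F_{\mathcal G}(w)\le(1+\beta)^2\varphi.\tag{10}$$
Next let $z\in\mathcal A^\circ$ with $N^\circ_{\mathcal G,\varphi}(z)\le1+\beta$. Pairing $z$ with any $x\in\mathcal A$ gives $(1+\beta)N_{\mathcal G,\varphi}(x)\ge1$, and so $E_{\mathcal G}((1+\beta)x)\ge\varphi$. Therefore
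$$z\in\mathcal A^\circ,\quad N^\circ_{\mathcal G,\varphi}(z)\le1+\beta\quad\Longrightarrow\quad\mathrm{OPT}_{\mathcal G}\ge\varphi/(1+\beta)^2.\tag{11}$$

Conversely, let $\theta$ be dual feasible for $\mathcal G$ with $L(\theta)\ge\varphi$. Define $z_\theta$ by
$$\langle z_\theta,x\rangle=\frac m3\cdot\frac{\langle\theta,Xw+r\rangle}{\langle\theta,y\rangle}.$$
Then $z_\theta\in\mathcal A^\circ$, and it does not depend on $\mathcal G$. Whenever $E_{\mathcal G}(x)\le\varphi$,
$$\langle\theta,Xw+r\rangle\le\lambda\Omega_{\mathcal G}(w)+\tfrac12\|r\|_2^2+\tfrac12\|\theta\|_2^2\le\langle\theta,y\rangle.$$
Hence
$$N^\circ_{\mathcal G,\varphi}(z_\theta)\le1.\tag{12}$$

**Starting an epoch.** Every optimal value lies in $[\varphi_0/(2d),2d\varphi_0]$. Take a geometric grid of ratio $1+\beta$ from $\varphi_0/(4d)$ to the first point above $2d\varphi_0$. To test a grid point $\varphi$, run a fresh tracker on the single norm $N_{\mathcal G_t,\varphi}$. If it gives up, then $\mathrm{OPT}_t>\varphi$. If it succeeds, then $\mathrm{OPT}_t\le(1+\beta)^2\varphi$ by (10).

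Bisection ends with two adjacent grid points after $\tilde O(1)$ tests. The lower one satisfies $\varphi<\mathrm{OPT}_t\le(1+\beta)^3\varphi$.

All thresholds used by Algorithm 2 lie in $[\varphi_0/(8d),8d\varphi_0]$. So only $O(\log d)$ scales $\sigma$ occur, and we compute their projectors during preprocessing. We divide the failure probability $\rho$ among the $\tilde O(T)$ tracker runs.

**Accuracy.** While both trackers succeed, (10) and (11) give
$$F_t(w_t)\le(1+\beta)^6\varphi=\hat\varphi_t\le(1+\beta)^9\,\mathrm{OPT}_t\le(1+\varepsilon)\mathrm{OPT}_t.$$
A coordinate of $\Pi\bar x$ requires one row of $Q$, and thus $O(d)$ time. The first tracker's scale satisfies $\sigma<2\varphi_+\le4\,\mathrm{OPT}_t$, so
$$\|\hat w_t-w_t\|_\infty\le\frac{\sigma\beta}{6\lambda d}\le\frac{\varepsilon\,\mathrm{OPT}_t}{\lambda d}.$$

**Counting epochs.** Cut the realized stream into $J_\beta$ phases. Suppose an epoch starts at $t_0$, inside a phase with certificate $(w,\theta)$. For every $t$ in that phase,
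$$F_t(w)\le(1+\beta)L(\theta)\le(1+\beta)\mathrm{OPT}_{t_0}\le\varphi_+,\qquad L(\theta)\ge\frac{\mathrm{OPT}_{t_0}}{1+\beta}>\varphi_-.$$
The point representing $(w,y-Xw)$ lies in all the first tracker's unit balls during the phase. By (12), $z_\theta$ lies in all the second tracker's unit balls. So neither tracker gives up during the phase, and each phase contains at most one start of an epoch.

An epoch costs $\tilde O(d^2/\beta^2)$, plus $O(d)$ for each partition it receives. Summing over at most $J_\beta$ epochs proves the theorem. ∎

## G Proof of Theorem 3.5

*Proof.* We first balance the norm by a diagonal rounding iteration in the style of Khachiyan [1996] and Nesterov [2008]. We maintain a positive vector $z$ with $N^*(z)\le1$.

Start with $z_j=N(e_j)/m$. This is the average of the vectors $N(e_j)e_j$, which lie in the dual ball because $N$ is unconditional. While $N(1/(mz))>3$, let $g$ be the absolute value of a subgradient at $1/(mz)$, and replace $z$ by $(mz+g)/(m+1)$.

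Since $\sum_jg_j/(mz_j)>3$, each step multiplies $\prod_jz_j$ by
$$\Big(\frac m{m+1}\Big)^m\prod_j\Big(1+\frac{g_j}{mz_j}\Big)\ge\frac4e.$$
Every vector in the dual ball has $z_j\le N(e_j)$. So the loop ends after $O(m\log 2m)$ steps, each costing $O(m)$ time and one oracle call.

Put $D=\operatorname{diag}(1/(mz))$. Then
$$\|x\|_1/m=\langle z,D|x|\rangle\le N(Dx)\le3\|x\|_\infty.$$
After this change of coordinates, the norm is balanced. Compute $(Q,c)$ for the transformed subspace in time $\tilde O(m^\omega)$. If $c=0$, return $0$. Otherwise the minimum lies in $[\|c\|_2/m,\,3\|c\|_2]$, because $c$ is the point of least Euclidean norm in the subspace.

Let $\beta=\varepsilon/3$. Test a threshold $\varphi$ by applying Corollary 4.4 to the subspace $\{x:Qx=c/\varphi\}$. The test either shows that the minimum exceeds $\varphi$ or yields a feasible point of norm at most $(1+\beta)\varphi$. Bisection on a grid of ratio $1+\beta$ gives a point within a factor $(1+\beta)^2\le1+\varepsilon$ of optimal. One exact product with $Q$ makes it explicit. ∎

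## H Proof of Theorem 3.6

The use of iterative refinement to derive constant-accuracy hardness from OMv follows Jiang et al. [2023]. Here the query vectors must be encoded in partitions.

*Proof.* We may assume $c<1$. Let $H\in\{0,1\}^{k\times k}$ with $k$ large. Put $\ell=\lceil3^{p^*}\rceil$ and $\kappa=k^5$.

**The instances.** For each $s\in\{1,\dots,k\}$, preprocess an instance with $\lambda=1$ and $d=(\ell+1)k$. Its weights are $\alpha,\alpha'\in\mathbb R^k$, together with $\ell-1$ dummy weights for each $\alpha_i$. The dummies have zero columns. The loss is
$$\tfrac12\|\alpha\|_2^2+\tfrac{\kappa^2}2\big(\mathbf 1^\top\alpha-s\big)^2+\tfrac{\kappa^2}2\|\alpha'-H\alpha/k^2\|_2^2.$$

**One query.** Given a set $S$ of size $s$, group each $\alpha_i$ with $i\notin S$ with its dummies. Leave all other features as singletons. The choice $\alpha=\mathbf 1_S$, $\alpha'=H\alpha/k^2$ has objective at most $(3/2+1/k)s$. So a $1.01$-optimal model has objective $F\le1.518s$, and therefore
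$$|\mathbf 1^\top\alpha-s|\le2\sqrt s/\kappa,\qquad\|k^2\alpha'-H\alpha\|_\infty\le2k^{-5/2}.\tag{13}$$

Each nonsingleton group has weight at least $3$, so
$$F\ge\tfrac12\|\alpha_S\|_2^2+\|\alpha_S\|_1+3\|\alpha_{S^c}\|_1.$$
Subtracting $2\cdot\mathbf 1^\top\alpha$ and completing the square gives
$$\tfrac12\|\alpha_S-\mathbf 1\|_2^2+\|\alpha_{S^c}\|_1\le F-2\cdot\mathbf 1^\top\alpha+\tfrac s2\le0.02s.$$
By Cauchy–Schwarz,
$$\|\alpha-\mathbf 1_S\|_1\le0.2s+0.02s\le\tfrac14\|\mathbf 1_S\|_1.\tag{14}$$
One partition thus gives a rough approximation $\alpha$ of $\mathbf 1_S$, together with a very accurate value of $H\alpha$.

**Refinement.** To multiply $H$ by $v\in\{0,1\}^k$, maintain a remainder $z$, initially $v$. Round each entry of $z$ toward zero to a multiple of $2^{-\lceil3\log_2k\rceil}$. By binary expansion, the result is a sum of $O(\log k)$ terms $\pm2^j\mathbf 1_S$ whose $\ell_1$ norms add up to at most $\|z\|_1$.

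Query each nonempty set, and subtract the corresponding vector $\pm2^j\alpha$ from $z$. By (14), the new remainder has $\ell_1$ norm at most $\|z\|_1/4+k^{-2}$. After $O(\log k)$ repetitions, $\|Hz\|_\infty\le\|z\|_1\le1/4$.

All coefficients $2^j$ are at most $k$. So (13) determines $H(v-z)$ to $\ell_\infty$ error $o(1)$, and rounding recovers the integer vector $Hv$.

Processing $k$ vectors takes $O(k\log^2k)$ queries. Their total error probability is $o(1)$, and the total time is $O(k^{3-c}\log^2k)$. This contradicts the OMv conjecture. ∎

## I Proof of Proposition 3.7

*Proof.* Let $\lambda=1$, $\kappa=4\sqrt k$ and $y=\kappa\mathbf 1\in\mathbb R^k$. For each $i\le k$, include two features with column $\kappa e_i$, both initially singletons. Add one group $Z$ of $\lceil(9k)^{p^*}\rceil$ zero columns. Then $k=\Omega(d^{1/p^*})$.

As long as every pair retains a singleton, the optimum is at most $k$. A $2$-optimal model therefore has loss at most $2k$. It follows that the two weights of each pair sum to at least $1/2$.

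At step $i$, the adversary picks a member of pair $i$ whose current weight is at least $1/4$ and merges it into the group containing $Z$. The current model then pays a penalty of at least $9k/4>2k$, so it must change. This happens $k$ times.

In hindsight, let $w$ put weight $1-\kappa^{-2}$ on the surviving singleton of each pair and zero elsewhere. Let $\theta=\mathbf 1/\kappa$. Since $\|X^\top\theta\|_\infty=1$, Lemma 2.2 shows that $\theta$ is dual feasible for every partition. Throughout the stream,
$$F_t(w)=k-\frac{k}{2\kappa^2}=L(\theta).$$
Hence $J_0=1$. ∎
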